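# Online Federated Learning with Random Synchronization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In online federated learning, clients face arbitrary losses for $T$ steps and reach a server only once every $\tau$ steps. If the schedule is fixed, the regret of a client is of order at least $\sqrt{\tau T}$ in the worst case. We show that one extra synchronization, at a uniformly random time in each block of $\tau$ steps, reduces the cost of sparse communication to an additive $\tau\log N$, where $N$ is the number of comparators. This holds with high probability, for every class of bounded losses and every feedback model in which clients observe the loss of their own decisions. In particular, if the centralized i.i.d. version of a problem admits regret $T^\alpha$, then $T^{1-\alpha}$ rounds give every client regret $T^\alpha$ on oblivious adversarial data, up to logarithmic factors. For bandit convex optimization, $\sqrt T$ rounds give regret $\tilde O(\sqrt T)$, where fixed schedules cannot beat $T^{3/4}$. We prove that the additive term is optimal, and that $\sqrt{\tau T}$ returns, for every schedule, if losses are not observed.**

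## I. Introduction

Mitra, Hassani and Pappas [1] formulated federated learning as regret minimization and asked how regret depends on the largest gap $\tau$ between communication rounds. For convex losses with gradient feedback they proved the bound $O(\sqrt{\tau T})$. They explained it by viewing $\tau$ as a feedback delay, and named bandit feedback as a direction for future work.

Other results support the delay view. With $r$ rounds at predetermined times, a learner can be forced to incur regret $\Omega(T/\sqrt r)$ [2], [3]. Square-root terms of the same kind appear for distributed bandits [4] and delayed bandits [5], [6]. These bounds suggest that centralized performance requires communication at a constant fraction of all steps.

The lower bounds, however, use an adversary that knows the schedule. For general schedules, [3] obtains only $\Omega(T/r)$. We show that this smaller quantity is the true cost of sparse communication. The reason is not particular to any loss class or estimator: it is enough that clients can see their own losses.

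**Contributions:** First, we give an algorithm, `FedRS`, that takes a one-step exploration rule for a centralized problem and runs it with two rounds per block. The regret of every client exceeds the order of the centralized guarantee by only $O(\tau\log N)$ (Theorem 1). The rule may be biased, heavy-tailed and discontinuous in the learner's state. Second, we obtain such a rule from any learner for the centralized i.i.d. problem, which makes the result a black-box reduction (Theorem 2). Third, we show that the additive term cannot be reduced (Theorem 3) and that observability of the loss cannot be dropped (Theorem 4).

## II. Setting and Problem Formulation

There are $m$ clients, a decision set $\mathcal X$, and a set $\mathcal U\subseteq\mathcal X$ of $N\ge2$ comparators. For continuous problems, $\mathcal U$ is a net.

An *environment* $M$ consists of local losses $l_1,\dots,l_m:\mathcal X\to[0,1]$ and a feedback kernel. Given the decisions $(x_1,\dots,x_m)$, the kernel draws one signal for each client. The global loss is $l=\frac1m\sum_i l_i$. A *problem* is a known class $\mathcal M$ of environments.

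An adversary fixes $M_1,\dots,M_T\in\mathcal M$ in advance, with global losses $l_t$. At step $t$, client $i$ plays $x_{i,t}$ and receives its signal. Its regret is

$$R_{i,T}=\sum_{t=1}^T l_t(x_{i,t})-\min_{u\in\mathcal U}\sum_{t=1}^T l_t(u).$$

The collective regret of [1] is the average of these quantities. We bound their maximum.

A *plan* $p$ is a distribution on $\mathcal X^m$ with identical marginals, and $l(p)$ is the expected global loss under that marginal. The *record* $o$ of a step lists all decisions and signals. We write $\mathbb E_{M,p}$ for expectation over the record.

**Assumption 1.** *There is a known function $c$ of the record, with values in $[0,1]$, such that $\mathbb E_{M,p}\,c(o)=l(p)$ for every $M\in\mathcal M$ and every plan $p$.*

This holds if each client sees $l_i(x_i)$, or even one bit with that mean: let $c$ be the average over clients.

**Communication constraints:** In a round, the clients and the server may exchange everything they have seen. Between rounds, a client relies on its own signals, earlier rounds, and shared randomness that is hidden from the adversary. Our algorithm uses a schedule that is independent of the data. Our lower bounds allow any party to call a round at any time.

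**Connections to related settings:** For $m=1$ our algorithm is a batched learner in the sense of [3]. Batches chosen by an adversary are studied in [7]. The federated bandit model of [8] charges each client only its local loss.

With full information, a single learner that switches decisions $r$ times can achieve regret of order $\sqrt T+T/r$ [9], [10]. Such a learner sees every loss at once, and the guarantee fails under bandit feedback [11]. For bandits with switching costs, Gan [12] uses random switching times within blocks to cancel temporal correlations, which improves the $T^{2/3}$ rate by a logarithmic factor. Our use of a random time is related to that idea and to randomized midpoint integration [13].

**Problem:** *For a general problem $\mathcal M$, how much regret must be added to the centralized rate when only $O(T/\tau)$ rounds are available?*

## III. Federated Learning with Random Synchronization

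Vectors are indexed by $\mathcal U$, and operations on them are coordinatewise. We write $[a]_b=\max\{-b,\min\{a,b\}\}$. The algorithm accesses the problem through the following object, a form of exploration by optimization [14], [15].

**Definition 1.** *Let $\gamma\ge1$ and $\varepsilon\ge0$. A $(\gamma,\varepsilon)$-rule assigns to each probability vector $q$ on $\mathcal U$ a plan $p_q$ and a map $z_q$ from records to $[-1,1]^{\mathcal U}$. We require $\langle q,z_q\rangle=0$ and, for all $M\in\mathcal M$ and $u\in\mathcal U$,*

$$l(p_q)-l(u)\le\varepsilon+\gamma\,\mathbb E_{M,p_q}\big[z_q(u)-z_q(u)^2-\langle q,z_q^2\rangle\big].\tag{1}$$

With communication at every step, the update $q\leftarrow q(1+z_q/2)$ of [16] gives expected regret at most $\varepsilon T+2\gamma\log N$. This is the centralized guarantee that we aim to keep.

For $\gamma'\ge\gamma$, multiplying $z_q$ by $\gamma/\gamma'$ gives a $(\gamma',\varepsilon)$-rule. We first use this to arrange that $\gamma\ge\tau$. Let $\kappa=1000$, let $\theta>0$ be a sufficiently small absolute constant, and put $\eta=\theta/\gamma$.

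**Algorithm 1: `FedRS`**

Start with uniform $q$. In each block, number the steps $1,\dots,\tau$, write $\bar f=\langle q,f\rangle$, and proceed as follows.

1. Draw $s$ uniformly from $\{1,\dots,\tau\}$ and independent fair bits $b_1,\dots,b_\tau$. Put $\xi_t=0$ for $t\le s$ and $\xi_t=\xi$ for $t>s$, where $\xi$ is defined in line 3.
2. At step $t$, the clients follow the plan $p_{q_t}$, where $q_t=q(1+b_t\xi_t)$. With $Q_0=0$, the record $o_t$ determines
$$z_t=z_{q_t}(o_t),\qquad d_t=\eta(2b_t-1)c(o_t),\qquad e_t=2\theta(1-b_t)z_t,$$
$$y_t=[Q_{t-1}+e_t]_{4\eta},\qquad Q_t=Q_{t-1}+e_t-y_t.$$
3. *Round after step $s$.* The server collects the records, computes the tilt
$$\xi=\kappa(\tau+s)(y_s-\bar y_s),$$
and broadcasts $p_{q(1+\xi)}$.
4. *Round after step $\tau$.* The server collects the remaining records and computes
$$G_t=\theta(1+b_t\xi_t)z_t-d_t\xi_t,\qquad H=3\kappa\eta\sum_t|Q_t|,$$
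$$X=\sum_tG_t-H+\bar H,\qquad \lambda=1+24\sum_td_t.$$
The next block uses the probability vector $q^+\propto q\,(1+[\lambda X]_{1/2})$.

Since $\bar\xi=0$ and $|\xi|\le16\kappa\theta\le1/2$, each $q_t$ is a probability vector. There are at most $2\lceil T/\tau\rceil$ rounds, and no gap exceeds $\tau$.

To see the purpose of the tilt, let $\rho_t$ be the regret of $p_q$ against $u$ at step $t$. A multiplicative update at the end of the block raises $\log q(u)$ by about $\eta\sum_t\rho_t$, less a multiple of $(\eta\sum_t\rho_t)^2$. This square is the source of $\sqrt{\tau T}$. Suppose we tilt the weight of $u$ by a multiple of $\tau\eta\rho_s$ after step $s$. Averaged over $s$, the tilt earns a multiple of

$$\eta^2\sum_{s<t}\rho_s\rho_t=\tfrac12\Big(\eta\sum_t\rho_t\Big)^2-O(\eta^2\tau),$$

which repays the square.

General feedback creates two difficulties. First, the tilted plan may be unrelated to $p_q$, so its loss can be correlated with the tilt in an arbitrary way. The term $d_t\xi_t$ removes this correlation, and the factor $\lambda$ repays the square of the change in loss. Both rely on Assumption 1.

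Second, $\gamma z_t$ is only a one-sided estimate of regret, and it can be too large to multiply by $\tau$. The queue $Q_t$ releases it at a bounded rate. The transfer $\bar H-H$ charges the resulting error to the comparators whose queues are long.

## IV. Regret Guarantees of FedRS

Throughout, $C$ denotes an absolute constant, $\delta\in(0,1)$, and $\ell=\log(2mN/\delta)$.

**Theorem 1.** *Let Assumption 1 hold, and let the problem have a $(\gamma,\varepsilon)$-rule. For every $\tau\le T$, with probability at least $1-\delta$, `FedRS` satisfies*

$$\max_iR_{i,T}\le C\big(\varepsilon T+T/\gamma+\gamma\ell\big)+C\tau\ell.$$

*This remains true if the adversary chooses the environments of each block at its start, knowing all earlier blocks.*

The next result removes the need to construct a rule. Call a problem *regular* if $\mathcal X$ is a compact metric space, the signals take finitely many values, and the following holds for each $M$: when all clients play $x$, the loss $l(x)$ and the signal probabilities are continuous in $x$.

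In the *centralized i.i.d. problem*, one learner picks a common decision for all clients and sees the record immediately. The environments are drawn independently from an unknown, finitely supported distribution on $\mathcal M$. Regret is measured with the mean loss, against its minimum over $\mathcal X$.

**Theorem 2.** *Consider a regular problem satisfying Assumption 1. Let $A\ge1$ and $\alpha\in[1/2,1)$. Suppose that for each horizon $h\le T$, some learner has expected regret at most $Ah^\alpha$ in the centralized i.i.d. problem. Then there is a rule with which, for every $\tau\le T$ and with probability at least $1-\delta$, `FedRS` satisfies*

$$\max_iR_{i,T}\le CA\,T^\alpha\ell^{1-\alpha}\log(2T)+C\tau\ell.$$

**Corollary 1.** *Suppose each client observes only the local loss of its own decision. The following bounds hold for all clients with probability at least $1-\delta$.*

*(a) For convex Lipschitz losses on a convex body $\mathcal X\subset\mathbb R^n$, the regret against all of $\mathcal X$ is $\tilde O(n^2\sqrt T+n\tau)$. Here $\tilde O$ hides logarithms of $T,n,m,1/\delta$, the diameter and the Lipschitz constant.*

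*(b) For linear losses on a finite set $\mathcal X=\mathcal U\subset\mathbb R^n$, the regret is at most $C\sqrt{(1+n/m)T\ell}+C\tau\ell$.*

**Discussion:** In Theorem 2, sparse communication does not change the order of the bound as long as $\tau\le A(T/\ell)^\alpha$. For $\tau=1$, the passage from i.i.d. mixtures to adversarial sequences is due to Foster, Rakhlin, Sekhari and Sridharan [15]. The new content is the additive dependence on $\tau$.

For convex bandits with $\sqrt T$ rounds, the regret $O(T^{3/4})$ of [2] is optimal in $T$ among fixed schedules. Part (a) gives $\tilde O(\sqrt T)$ with the same number of rounds, and each client uploads one bit per step. Its leading term is a factor $\sqrt n$ above the best centralized adversarial bound [17]. Part (b) uses an explicit rule and retains the variance reduction from having $m$ clients.

These are guarantees on regret and rounds. The server stores $N$ weights, the rule in Theorem 2 comes from a minimax argument, and the constants are large. Unlike the bound of [1], ours depend on the dimension through $\log N$.

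## V. Limits of Random Synchronization

The following results apply for every $m\ge2$ and $1\le r\le T$, to every algorithm that uses at most $r$ rounds. The schedule may be random and may depend on the data.

**Theorem 3.** *Let $n\le T$, $\mathcal X=[-1,1]^n$ and $\mathcal U=\{-1,1\}^n$. Even if clients observe their entire local loss functions, some sequence of affine losses forces*

$$\mathbb E R_{1,T}\ge C^{-1}\min\{T,\;(T/r)\log N\}.$$

**Theorem 4.** *For every $T\ge2$ there is a problem with $\log N\le C\log T$ that has a $(\gamma,1/\gamma)$-rule for every $\gamma\ge1$, and in which some constant sequence of environments forces*

$$\mathbb E R_{1,T}\ge\frac{T}{16\sqrt{r+1}}.$$

**Discussion:** Theorem 3 shows that the term $\tau\log N$ is optimal, and that $n\tau$ in Corollary 1(a) is optimal up to logarithms. The problem in Theorem 4 has centralized regret $O(\sqrt{T\log T})$ and meets every hypothesis of Theorem 1 except Assumption 1. So when losses are hidden, the delay view of [1] can be correct for all schedules. Both lower bounds concern an individual client; we do not claim them for the average over clients.

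## VI. Analysis

We begin with Theorem 1. We may assume that $\gamma\ge\tau$ and $1/\gamma\le\varepsilon\le1$, since increasing $\varepsilon$ preserves a rule and the theorem is trivial for $\varepsilon>1$. With $\omega=\eta\tau\varepsilon$, we have

$$\eta\tau\le\theta,\qquad\omega\le\theta,\qquad\eta^2\tau\le\theta\omega.$$

In Lemmas 1–4, the constants $C$ do not depend on $\theta$, and $\theta$ is small enough for the finitely many inequalities that require it.

Fix a block, and condition on the past and on the block's environments. Let $\mathbb E_t$ condition also on $s$ and on the steps before $t$. Let $\mathbb E_t^b$ condition further on $b_t=b$. Define

$$\rho_t(u)=l_t(p_q)-l_t(u),\qquad\Delta_t=\tfrac12\big(l_t(p_{q(1+\xi_t)})-l_t(p_q)\big).$$

Then

$$\mathbb E_t\,l_t(x_{i,t})-l_t(u)=\rho_t(u)+\Delta_t,\qquad\mathbb E_td_t=\eta\Delta_t.\tag{2}$$

When $b_t=0$, the plan is $p_q$ whatever happened earlier. Hence $e_1,\dots,e_\tau$ and $s$ are independent, and the slack

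$$\sigma_t=\theta\,\mathbb E_t^0z_t-\eta(\rho_t-\varepsilon)$$

is deterministic. By (1),

$$\sigma_t\ge\theta\,\mathbb E_t^0\big[z_t^2+\overline{z_t^2}\big]\ge0.\tag{3}$$

Put $\Sigma=\sum_t\sigma_t$, $w_t=\mathbb E_tz_t^2$ and $V=\frac\theta4\sum_t\bar w_t$. Write $G_t=a_t+F_t$, where

$$a_t=\eta(\rho_t+\Delta_t)+\tfrac\eta2\xi_t\rho_t-2\eta\varepsilon+\tfrac\theta4\bar w_t,$$

and let $F=\sum_tF_t$. The first lemma shows that the drift of $F$ dominates its noise.

**Lemma 1.** *We have $V\le\theta/2$, $|a_t|\le4\eta$ and $\bar\Sigma\le2\theta$. Moreover,*

$$\mathbb E_tF_t\ge\tfrac14\sigma_t+\tfrac\theta4w_t,\qquad\mathbb E_tF_t^2\le5\theta^2w_t+50\eta^2,\tag{4}$$

$$\mathbb Ee^{-\kappa F}\le\exp(-\kappa\Sigma/4+C\theta\omega).\tag{5}$$

*Proof.* Averaging (1) at $q_t$ over $u\sim q_t$ gives $\mathbb E_t^b\langle q_t,z_t^2\rangle\le(1+\varepsilon)/(2\gamma)\le1/\gamma$. Since $q\le2q_t$, it follows that $\bar w_t\le2/\gamma$. This bounds $V$ and $a_t$. Also $\bar\sigma_t=\eta(\varepsilon-\bar\rho_t)\le2\eta$, which bounds $\bar\Sigma$.

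By (2),

$$\mathbb E_tG_t=\tfrac\theta2\mathbb E_t^0z_t+\tfrac\theta2(1+\xi_t)\mathbb E_t^1z_t-\eta\Delta_t\xi_t.$$

Applying (1) at $q(1+\xi_t)\ge q/2$ gives

$$\theta\,\mathbb E_t^1z_t\ge\eta(\rho_t+2\Delta_t-\varepsilon)+\tfrac\theta2\mathbb E_t^1\big[z_t^2+\overline{z_t^2}\big].$$

On substitution, the terms $\eta\Delta_t\xi_t$ cancel, and we obtain

$$\mathbb E_tG_t\ge\eta(\rho_t+\Delta_t)+\tfrac\eta2\xi_t\rho_t-2\eta\varepsilon+\tfrac12\sigma_t+\tfrac\theta8\mathbb E_t^1\big[z_t^2+\overline{z_t^2}\big].$$

Applying (3) to half of the term $\sigma_t/2$ proves the first part of (4). The second part follows from $|F_t|\le\frac32\theta|z_t|+5\eta$.

Finally, $|\kappa F_t|\le1$, so

$$\mathbb E_te^{-\kappa F_t}\le1-\kappa\mathbb E_tF_t+\kappa^2\mathbb E_tF_t^2\le\exp(-\kappa\sigma_t/4+50\kappa^2\eta^2).$$

Iterating over $t$ gives (5). □

Next we bound the queues by a Lyapunov argument, as in Kingman's bound [18].

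**Lemma 2.** *There is a random vector $H'\ge0$ such that*

$$H\le H'+3\kappa\theta\Sigma,\qquad\mathbb EH'\le C\theta\Sigma,\qquad\mathbb E\overline{H'}\le C\theta\,\mathbb EV.$$

*In particular, $\mathbb EH\le C\theta\Sigma$.*

*Proof.* Let $Q_t'$ follow the recursion of $Q_t$ with input $e_t-\sigma_t$, and set $H'=3\kappa\eta\sum_t|Q'_t|$. The map $x\mapsto x-[x]_{4\eta}$ is 1-Lipschitz. Hence $|Q_t-Q_t'|\le\Sigma$, which gives the first claim.

The new input has mean $\eta(\rho_t-\varepsilon)\in[-2\eta,2\eta]$. Therefore $|Q_t'|\le(|Q'_{t-1}+e_t-\mathbb Ee_t|-2\eta)_+$, and so

$$(Q_t')^2+4\eta|Q_t'|\le(Q'_{t-1}+e_t-\mathbb Ee_t)^2.$$

Take expectations, use independence, and sum over $t$ to get $4\eta\sum_t\mathbb E|Q'_t|\le\sum_t\mathbb Ee_t^2$. The other claims follow because $\mathbb Ee_t^2\le2\theta\sigma_t$ by (3), and $\mathbb Ee_t^2\le4\theta^2\mathbb Ew_t$. □

Now fix $u\in\mathcal U$. In the next two lemmas, vectors without a bar are evaluated at $u$ unless stated otherwise. Define

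$$S_k=\eta\sum_{t=k}^\tau\rho_t,\qquad P=\tfrac12\xi S_{s+1},\qquad\Sigma_1=\min\{\Sigma,1\},$$

with $S_{\tau+1}=0$. The quantity $P$ is what the tilt earns. It repays both $S_1^2$ and its own second moment.

**Lemma 3.** $\ \mathbb E\big[250(S_1^2+P^2)-P\big]\le C\theta(\omega+\Sigma_1)+\frac12\mathbb E\bar H.$

*Proof.* Let $\chi_k=(1+k/\tau)S_{k+1}$. Then $\chi_\tau=0$, $|\chi_k|\le2\theta$ and $|\chi_k-\chi_{k+1}|\le3\eta$. Since the sequence $(y_k)$ is independent of $s$,

$$\mathbb EP=\frac\kappa2\sum_k\chi_k\,\mathbb E[y_k-\bar y_k].$$

We have $y_k=e_k-(Q_k-Q_{k-1})$ and $\bar e_k=0$. Summation by parts therefore gives

$$\mathbb EP\ge\frac\kappa2\sum_k\chi_k\,\mathbb Ee_k-\tfrac12\mathbb E[H+\bar H].$$

Here $\mathbb Ee_k=\eta\rho_k-\eta\varepsilon+\sigma_k$. Let $\mathcal E=S_1^2+\frac1\tau\sum_kS_k^2$. The identity $2\eta\rho_kS_{k+1}=S_k^2-S_{k+1}^2-\eta^2\rho_k^2$ yields

$$\sum_k\chi_k\,\eta\rho_k\ge\tfrac12\mathcal E-\eta^2\tau.$$

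Together with Lemma 2, this shows that

$$\mathbb EP\ge250\,\mathcal E-C\theta(\omega+\Sigma)-\tfrac12\mathbb E\bar H.$$

Since $|P|\le|S_{s+1}|$, we have $S_1^2+\mathbb EP^2\le\mathcal E$. This proves the lemma when $\Sigma\le1$. When $\Sigma>1$, it holds because its left side is at most $C\theta$. □

Let $\Delta=\eta\sum_t\Delta_t$ and $W=S_1+\Delta$. By (2), $W/\eta$ is the sum of the conditional expected regrets against $u$ over the block.

**Lemma 4.** $\ \mathbb E\big[e^Wq(u)/q^+(u)\big]\le1+3\omega.$

*Proof. Step 1: the normalization.* Every $\bar G_t$ is zero, so $\bar X=0$. The normalizing constant of $q^+$ is thus at most $1+B$, where $B=\langle q,(-\lambda X-\frac12)_+\rangle$.

Let $F^\circ=\sum_t(F_t-\mathbb E_tF_t)$. By Lemmas 1 and 2, in every coordinate,

$$X\ge-4\theta+\Sigma/4+F^\circ-H\ge-4\theta-|F^\circ|-H'.$$

Since $0<\lambda\le2$ and $2|x|-\frac14\le4x^2$, we get $(-\lambda X-\frac12)_+\le4(F^\circ)^2+2H'$. Then (4) and Lemma 2 give

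$$\mathbb EB\le C\theta(\mathbb EV+\omega).\tag{6}$$

*Step 2: truncation.* Define

$$U=V+\min\{\bar H,\theta\},\qquad\tilde F=\min\{F-\Sigma/8,\,2/\kappa\},\qquad\tilde H=(H-\Sigma/8)_+,$$

$$Y=W+P+U-2\omega+\tilde F.$$

Since $\sum_ta_t=W+P+V-2\omega$, we have $X\ge Y-\tilde H$. The function $\phi(x)=1/(1+[x]_{1/2})$ is nonincreasing, 4-Lipschitz and at most 2. Consequently,

$$e^Wq(u)/q^+(u)\le e^W(1+B)\phi(\lambda X)\le e^W\phi(\lambda Y)+C\min\{\tilde H,1\}+CB.\tag{7}$$

By Lemma 2 and Markov's inequality,

$$\mathbb E\min\{\tilde H,1\}\le\min\{\mathbb EH,\ \mathbb P(H>\Sigma/8)\}\le C\theta\Sigma_1.\tag{8}$$

*Step 3: expansion.* For all real $x$, $\phi(x)\le1-x+2x^2$. Let $\nu=\sum_td_t-\Delta$, so that $\lambda=1+24(\Delta+\nu)$. Because $|W|\le\theta$ and $|\lambda-1|\le24\theta$, we have

$$e^W\le1+W+W^2,\qquad|(e^W-1)\lambda|\le2|W|,\qquad2e^W\lambda^2\le3.$$

It follows that

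$$e^W\phi(\lambda Y)\le1+W-Y-24(\Delta+\nu)Y+2W^2+4Y^2.$$

Put $Y'=Y-\Delta=S_1+P+U-2\omega+\tilde F$. Then

$$2W^2+4Y^2\le12\Delta^2+4S_1^2+8Y'^2,\qquad(\Delta+\nu)Y\ge\tfrac12\Delta^2-\tfrac32Y'^2-\tfrac32\nu^2.$$

The terms in $\Delta^2$ cancel, leaving $4S_1^2+44Y'^2+36\nu^2$. Applying Cauchy–Schwarz to the five terms of $Y'$, we obtain

$$\begin{aligned}e^W\phi(\lambda Y)\le{}&1+2\omega+1000\omega^2+36\nu^2+\big[250(S_1^2+P^2)-P\big]\\&+\big[250U^2-U\big]+\big[250\tilde F^2-\tilde F\big].\end{aligned}\tag{9}$$

*Step 4: expectations.* By (2), $\nu$ is a sum of martingale differences, so $\mathbb E\nu^2\le\eta^2\tau\le\theta\omega$. Lemma 3 bounds the first bracket in (9).

The second bracket is at most $-U/2$, since $0\le U\le2\theta$. Lemmas 1 and 2 give $\bar H\le\overline{H'}+\theta$, and hence $\bar H-U\le\overline{H'}-V$. The first two brackets therefore have total expectation at most

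$$C\theta(\omega+\Sigma_1+\mathbb EV)-\tfrac12\mathbb EV.$$

For the third bracket, note that

$$1+\kappa(250\tilde F^2-\tilde F)=\big(1-\tfrac\kappa2(F-\Sigma/8)\big)_+^2\le e^{-\kappa(F-\Sigma/8)}.$$

By (5), the expectation of this bracket is at most $C\theta\omega-\Sigma_1/(2\kappa)$. Combining (6)–(9), we conclude that

$$\mathbb E\big[e^Wq(u)/q^+(u)\big]\le1+2\omega+C\theta(\omega+\Sigma_1+\mathbb EV)-\frac{\Sigma_1}{2\kappa}-\frac{\mathbb EV}2.$$

For small $\theta$, the right side is at most $1+3\omega$. □

From here on $\theta$ is fixed and absorbed into $C$.

*Proof.* (**Theorem 1**) Apply Lemma 4 successively to the complete blocks, and let $W_j(u)$ be the value of $W$ in block $j$. The weight ratios telescope to at least $1/N$, so

$$\mathbb E\exp\Big(\sum_jW_j(u)\Big)\le Ne^{3\eta\varepsilon T}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

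$$\frac1\eta\sum_jW_j(u)\le3\varepsilon T+\frac\gamma\theta\log\frac{2N^2}\delta\qquad\text{for all }u\in\mathcal U.$$

By Azuma's inequality, with probability at least $1-\delta/2$, no client's total loss exceeds the sum of its conditional means by more than $\sqrt{T\ell}\le T/\gamma+\gamma\ell$. An incomplete last block adds at most $\tau$. The bound follows from (2), on recalling that $\gamma$ was replaced by $\max\{\gamma,\tau\}$.

Lemma 4 was proved conditionally on the start of the block, which gives the last assertion. □

Our rules will be built from uncentered estimates.

**Lemma 5.** *Suppose that for each $q$ there are a plan $p$ and a map $\zeta$ from records to $[-1,1]^{\mathcal U}$ such that, for all $M$ and $u$,*

$$l(p)-l(u)\le\varepsilon+\gamma\,\mathbb E_{M,p}\big[\zeta(u)-\bar\zeta-\zeta(u)^2-\overline{\zeta^2}\big].\tag{10}$$

*Then $z=(\zeta-\bar\zeta)/3$ defines a $(3\gamma,\varepsilon)$-rule.*

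*Proof.* We have $9(z^2+\overline{z^2})\le2\zeta^2+3\overline{\zeta^2}$. Hence $3(z-z^2-\overline{z^2})$ is at least the bracket in (10). □

The next proof adapts the upper and lower bound arguments for the decision-estimation coefficient [15], [19].

*Proof.* (**Theorem 2**) All clients play a common decision. For a finite mixture $M$ of environments, let $l_M$ be its mean loss, $l_M^*$ the minimum of $l_M$, and $M(\cdot|x)$ its law of signals. Put

$$D_x(M,M_0)=\sum_o\big(\sqrt{M(o|x)}-\sqrt{M_0(o|x)}\big)^2,\qquad D_p=\mathbb E_{x\sim p}D_x.$$

The claim is trivial if $T<\ell$. Otherwise choose $J$ with $2^J\le T/\ell<2^{J+1}$. Let $\varepsilon_j=A2^{j(\alpha-1)}$ for $0\le j\le J$, and let $\gamma_0=A2^{J\alpha}$.

*Step 1: one horizon.* Fix a mixture $M_0$. Run the learner for horizon $h=2^j$ under $M_0$, and let $p_j$ be the average law of its decisions. Then $l_{M_0}(p_j)\le l^*_{M_0}+\varepsilon_j$. We claim that, for an absolute constant $c_0>0$,

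$$l^*_{M_0}-l_M^*\ge16\varepsilon_j\quad\Longrightarrow\quad D_{p_j}(M,M_0)\ge c_02^{-j}.\tag{11}$$

Under either mixture, the average of the values $c(o_t)$ estimates the optimal loss with mean absolute error at most $\varepsilon_j+h^{-1/2}\le2\varepsilon_j$. By Markov's inequality, the premise of (11) forces total variation at least $1/2$ between the two laws of the run.

On the other hand, let $v_t=\sqrt{M(o_t|x_t)/M_0(o_t|x_t)}-1$. Under $M_0$, given $x_t$ and the past, $v_t$ has mean $-D_{x_t}/2$ and second moment at most $D_{x_t}$. If $hD_{p_j}<c_0$, then

$$\mathbb E\sum_tv_t^2\le c_0,\qquad\mathbb E\Big|\sum_tv_t\Big|\le c_0+\sqrt{c_0}.$$

For small $c_0$, both sums are at most $0.01$ in absolute value with probability at least $0.9$. On that event, the likelihood ratio $\prod_t(1+v_t)^2$ is at least $e^{-0.04}$. The total variation is then at most $0.14$, which proves (11).

*Step 2: all horizons.* Let $p$ be the mixture of the $p_j$ with weights proportional to $2^{j\alpha}$. The weight of $p_j$ lies between $\frac142^{(j-J)\alpha}$ and $2^{(j-J)\alpha}$. Since $\alpha\ge1/2$,

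$$l_{M_0}(p)-l^*_{M_0}\le(J+1)\varepsilon_J.$$

Suppose that $l^*_{M_0}-l^*_M\ge16\varepsilon_J$, and take the least $j$ satisfying the premise of (11). Then $j\ge1$, the gap is at most $32\varepsilon_j$, and $D_p\ge c_0\varepsilon_j/(4\gamma_0)$. So in all cases,

$$l^*_{M_0}-l_M^*\le16\varepsilon_J+C\gamma_0D_p.$$

By Assumption 1 and $\gamma_0\varepsilon_J\ge1$, we also have $l_M(p)-l_{M_0}(p)\le\sqrt{D_p}\le\varepsilon_J+\gamma_0D_p$. Adding the three bounds gives, with $\varepsilon=(J+18)\varepsilon_J$,

$$l_M(p)-l_M^*\le\varepsilon+C\gamma_0D_p(M,M_0)\qquad\text{for every mixture }M.\tag{12}$$

*Step 3: duality.* Fix $q$ and consider a zero-sum game. The minimizer picks a distribution over the compact set of pairs $(x,\zeta)$, where $\zeta(u,o)\in[-1,1]$. The maximizer picks a finitely supported distribution $\mu$ over pairs $(M,u)$. The payoff is the expectation of

$$l_M(x)-l_M(u)-\gamma\big[\zeta(u)-\bar\zeta-\zeta(u)^2-\overline{\zeta^2}\big],\qquad o\sim M(\cdot|x).$$

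It is bilinear, and weakly continuous in the minimizer's strategy. By the minimax theorem [20], it suffices to respond to a given $\mu$.

Let $M_0$ be the mean environment under $\mu$, and $M_u$ its conditional mean given $u$. Draw $x$ from the distribution $p$ in (12), and set

$$f=\mu(u)M_u(o|x),\qquad f_0=q(u)M_0(o|x),\qquad\zeta=\frac{f-f_0}{2(f+f_0)},$$

with $0/0=0$. Given $x$, the expected bracket equals

$$\frac14\sum_{u,o}\frac{(f-f_0)^2}{f+f_0}\ge\frac14\big\|\sqrt f-\sqrt{f_0}\big\|_2^2\ge\frac1{16}\sum_u\mu(u)D_x(M_u,M_0).$$

For the last step, put $f_1=\mu(u)M_0(o|x)$. Data processing gives $\|\sqrt{f_1}-\sqrt{f_0}\|_2\le\|\sqrt f-\sqrt{f_0}\|_2$. Hence $\|\sqrt f-\sqrt{f_1}\|_2\le2\|\sqrt f-\sqrt{f_0}\|_2$.

By (12) applied to each $M_u$, the value of the game is at most $\varepsilon$ when $\gamma$ is a large constant multiple of $\gamma_0$. Take an optimal strategy of the minimizer and replace $\zeta$ by its conditional mean given $x$. By concavity, (10) holds. The payoff is uniformly Lipschitz in $q$, so after doubling $\varepsilon$ we can make this choice piecewise constant in $q$, and hence measurable.

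Lemma 5 and Theorem 1 now give the result, since $1/\gamma_0\le\varepsilon_J$ and both $\varepsilon_JT$ and $\gamma_0\ell$ are at most $2AT^\alpha\ell^{1-\alpha}$. □

*Proof.* (**Corollary 1**) For (a), each client rounds its loss to one bit with the same mean, which makes the problem regular. By [21, Theorem 2], the stochastic convex bandit with a $[0,1]$-valued loss and subgaussian noise admits regret $n^{3/2}\sqrt h\,\mathrm{polylog}(n,h,1/\delta')$ with probability $1-\delta'$, when computation is unrestricted. Thus Theorem 2 applies with $\alpha=1/2$ and $A=\tilde O(n^{3/2})$. Choose a net $\mathcal U$ that approximates all losses within $1/T$. Then $\log N=\tilde O(n)$.

For (b), we use the standard linear estimator [22] with a variance bonus. Assume that $\mathcal U$ spans $\mathbb R^n$, and let $k=1+n/m$. The claim is trivial if $T<k\ell$. Otherwise put $\gamma=64\sqrt{kT/\ell}\ge64k$.

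By the Kiefer–Wolfowitz theorem, some distribution $\pi$ on $\mathcal U$ satisfies $u^\top(\mathbb E_\pi xx^\top)^{-1}u\le n$ for all $u\in\mathcal U$. The clients draw independently from $(1-k/\gamma)q+(k/\gamma)\pi$. Let $\Lambda$ be the second moment matrix of this distribution, and set

$$\hat l(u)=\frac1m\sum_iu^\top\Lambda^{-1}x_i\,l_i(x_i),\qquad\beta(u)=\frac{1+u^\top\Lambda^{-1}u/m}{\gamma^2},\qquad\zeta=4\beta-[\hat l/\gamma]_{1/2}.$$

Then $\mathbb E\hat l=l$, $\mathbb E\hat l^2\le\gamma^2\beta$, $\beta\le2/\gamma\le1/32$ and $\gamma^2\bar\beta\le2k$. Since $|x-[x]_{1/2}|\le x^2/2$, we get

$$|\mathbb E\zeta+l/\gamma-4\beta|\le\beta/2,\qquad\mathbb E\zeta^2\le3\beta.$$

The expected bracket in (10), multiplied by $\gamma$, is therefore at least $\bar l-l(u)-15k/\gamma$. As $l(p)\le\bar l+k/\gamma$, inequality (10) holds with $\varepsilon=16k/\gamma$. Apply Lemma 5 and Theorem 1. □

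The next proof uses the short random epochs of [9].

*Proof.* (**Theorem 3**) For an integer $k$ with $nk\le T$, form $nk$ epochs of length $h=\lfloor T/(nk)\rfloor$, and assign each coordinate to $k$ of them. Client 1 always has zero loss. In an epoch assigned to coordinate $j$, all other clients have loss $(1\pm x(j))/2$, with one fresh fair sign for the epoch. The remaining steps have zero loss.

Remove the constant term from the global loss, and measure it in units of $(m-1)/(2m)\ge1/4$. By Khintchine's inequality, the best vertex has expected total loss at most $-hn\sqrt{k/2}$.

Consider the decisions that client 1 would make in an epoch if no round took place inside it. They are independent of the epoch's sign, so their expected loss is zero. The actual decisions differ from them in at most $r$ epochs, and never at an epoch's first step. Hence

$$\mathbb ER_{1,T}\ge\frac{m-1}{2m}\Big(hn\sqrt{k/2}-2r(h-1)\Big).$$

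Let $k_0=\lceil32r^2/n^2\rceil$. If $nk_0\le T$, take $k=k_0$, so that the second term is at most half of the first. Otherwise take $k=\lfloor T/n\rfloor<k_0$, so that $h=1$. In both cases the bound is at least $T/(C\sqrt{k_0})$. Since $\log N=n\log2$, some realization of the signs proves the claim. □

The last proof draws on lower bounds for parallel optimization and boosting [23], [24].

*Proof.* (**Theorem 4**) Let $J=\lceil16\log(2T)\rceil$ and $N=\lceil e^J\rceil$. Let $\mathcal X$ be the disjoint union of $\mathcal U$ and the set of probability vectors on $\mathcal U$.

An environment is specified by $u^*\in\mathcal U$ and a measurable map $g$ from probability vectors to $\{-1,1\}^{\mathcal U}$. All clients have the same loss. It is $1/2$ at $u^*$ and $1$ at the other comparators. At a probability vector $a$ it is

$$l(a)=\tfrac12+\tfrac14\big(\langle a,g(a)\rangle-g(a)(u^*)\big).$$

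Client 1 receives a fresh uniform sign vector. If client 1 played a probability vector $a$, then client 2 receives the product of that sign vector with $g(a)$. There is no other feedback. Thus the record reveals $g(a)$, while client 1 alone sees only noise.

For every $u\in\mathcal U$ we have $l(q)-l(u)\le\frac14(\langle q,g(q)\rangle-g(q)(u))$. So having all clients play $q$, with $z_q=(\langle q,g(q)\rangle-g(q))/(4\gamma)$, is a $(\gamma,1/\gamma)$-rule.

For the lower bound, let $K=(r+1)J$ and $\beta=1/(2\sqrt{r+1})$. Draw $u^*$ uniformly. Draw sign vectors $g_1,\dots,g_K$ with independent entries, all fair except that each $g_k(u^*)$ has mean $-\beta$. Let $g(a)$ be the first $g_k$ with $\langle a,g_k\rangle\ge0$. If there is none, let $g(a)$ be the all-ones vector, and call it a *failure* if client 1 plays such an $a$. Fix the algorithm's randomness and the signals of client 1.

*Failures are rare.* Suppose that all answers $g(a)$ given before round $j$ were among $g_1,\dots,g_{jJ}$. These vectors then determine the history, and also the at most $T$ decisions that client 1 would make if no further round occurred.

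Given $u^*$, a fresh $g_k$ is within total variation $\beta/2$ of uniform. So for any fixed $a$, it satisfies $\langle a,g_k\rangle<0$ with probability at most $3/4$. Each of those decisions is therefore answered within the first $(j+1)J$ vectors, except with probability $(3/4)^J$. By induction over $j=0,\dots,r$,

$$\mathbb P(\text{failure})\le(r+1)T(3/4)^J\le\beta/8.$$

*The comparator stays hidden.* Given all the $g_k$, the posterior $\pi$ of $u^*$ is proportional to $w(u)=\prod_k(1-\beta g_k(u))$. The law of the $g_k$ has density $\frac1N\sum_uw(u)$ with respect to the uniform law. Write $\mathbb E_0$ for expectation under the uniform law. Under it, the coordinates $u$ are independent, and

$$\mathbb E_0[w(u)(g_k(u)+\beta)]=0,\qquad\mathbb E_0w(u)^2\le e^{K\beta^2}=e^{J/4}.$$

Let $\varphi=\max_k(\langle\pi,g_k\rangle+\beta)_+$ and $\pi^*=\max_u\pi(u)$. Changing measure and applying Cauchy–Schwarz gives

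$$\mathbb E\varphi=\mathbb E_0\max_k\Big(\frac1N\sum_uw(u)(g_k(u)+\beta)\Big)_+\le\sqrt{\frac{4Ke^{J/4}}N}\le\frac\beta{16},$$

$$\mathbb E\pi^*=\frac1N\,\mathbb E_0\max_uw(u)\le\sqrt{\frac{e^{J/4}}N}\le\frac\beta{16}.$$

The vectors $g_k$ determine the whole run. Conditionally on them, a decision answered by some $g_k$ has expected regret at least $(\beta-\varphi)/4$ against $u^*$. Playing a comparator has expected regret at least $(1-\pi^*)/2$, and a failing decision has regret zero. So every step has expected regret at least

$$\tfrac14\big(\beta-\mathbb E\varphi-\mathbb E\pi^*-\mathbb P(\text{failure})\big)\ge\beta/8.$$

Summing over $t$ and fixing a realization of the environment completes the proof. □

## VII. Conclusion

When clients observe their own losses, one randomly timed round per block reduces the cost of sparse communication from $\sqrt{\tau T}$ to $\tau\log N$, for any loss class and any additional feedback. This cost is optimal, and the conclusion fails in general when losses are hidden. Two questions remain open. Can the logarithmic factors in Theorem 2 be removed when the benchmark is the centralized adversarial regret? And can the guarantee for convex bandits be attained in polynomial time?
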